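# The sample complexity of model-free structure discovery for partially linear models with near-Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract** Structure discovery in a partially linear model (PLM) means deciding which variables act linearly on the response. We determine how many observations this takes when the dimension $p$ diverges, without assuming sparsity, additivity or a bounded interaction order. The regression function has a Hessian of spectral norm at most one and Gaussian second moment at most $p$. The design density is within a constant factor of the standard Gaussian density, the errors are sub-Gaussian, and nonlinear effects of a fixed size $\rho\in(0,1)$ are to be detected. If the design is known and $\rho^{-2}$ is not an integer, the minimax sample size has order $p^{1+k/2}\sqrt{\log p}$, where $k=\lfloor\rho^{-2}\rfloor$. If the design is unknown and the errors are independent of the covariates, its logarithm has order $p^{1/3}\log p$, and no smoothness of the density is needed. If the errors are only conditionally centered and their permitted scale is a large enough constant, the logarithm has order $p^{1/2}\log p$. The exponent $1/3$ is attained by an exhaustive comparison of exponential moments of residuals, at sample sizes for which the regression function cannot be estimated to small constant error.

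**Keywords** Curse of dimensionality · Hermite expansion · Minimax lower bound · Partially linear models · Structure selection

## 1 Introduction

Partially linear models (PLMs; Engle et al. 1986) summarize some variables by one coefficient each and leave the joint effect of the others unspecified. They take the form

$$y=f^*(\mathbf x)+\epsilon=\mu+\mathbf x_{\mathcal L^*}^{\mathrm T}\boldsymbol\beta+h(\mathbf x_{\mathcal N^*})+\epsilon,\qquad \mathbf x\in\mathbb R^p .$$

The linear set $\mathcal L^*$ and the nonlinear set $\mathcal N^*$ are seldom known in advance.

Zhang et al. (2011), Huang et al. (2012) and Lian et al. (2015) selected these sets by penalization, assuming that $h$ is additive. Comminges and Dalalyan (2013) derived minimax tests of partial linearity in fixed dimension with a known design. He and Wang (2020) removed additivity from the selection problem by learning the Hessian of $f^*$. They allowed every variable to be informative, bounded the Hessian in spectral norm, and proved selection consistency for fixed $p$. For diverging $p$ they suggested a preliminary screening step, which helps only when most variables are irrelevant. This leaves open whether model-free structure discovery is possible in high dimension, and at what cost.

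Earlier work points in different directions. Comminges and Dalalyan (2012) showed that variable selection over Sobolev-type classes needs a sample size exponential in the number of relevant variables. On the other hand, Lipschitz functions of Gaussian inputs can be learned to fixed accuracy from polynomially many observations (Bizeul and Klartag 2025), and kernel methods recover low-degree components and their derivatives (Ghorbani et al. 2021; Zhu et al. 2025). These positive results do not settle our problem. With a bounded Hessian, the nonlinear part can have variance of order $p$, while the effect of one variable is of order one. Finally, Robins and Ritov (1997) and Shah and Peters (2020) showed that an unknown design can make inference on one variable impossible when the nuisance functions are unrestricted.

In this paper we find the sample complexity $n^*$ of detecting all nonlinear effects of a fixed size $\rho$ without misclassifying a linear variable. We assume a bounded Hessian, a second moment at most $p$, sub-Gaussian errors, and a design density within a constant factor of the standard Gaussian density. With $k=\lfloor\rho^{-2}\rfloor$, there are three regimes.

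| Design | Errors | Sample complexity | The lower bound requires |
|---|---|---|---|
| known | conditionally centered | $n^*\asymp p^{1+k/2}\sqrt{\log p}$ | $\rho^{-2}$ not an integer |
| unknown | independent of $\mathbf x$ | $\log n^*\asymp p^{1/3}\log p$ | nothing further |
| unknown | conditionally centered | $\log n^*\asymp p^{1/2}\log p$ | a large enough error scale |

The second line is the main result. Its lower bound says that an unknown smooth perturbation of the Gaussian design, of arbitrarily small fixed size, destroys polynomial sample complexity. Its upper bound holds although the density may be merely measurable and $f^*$ cannot be estimated to small constant error. The key fact is that exponential tilting by the high-degree part of a function with bounded Hessian barely moves the Gaussian measure, even when the tilt is strong.

Several ideas have precedents. Using extreme responses to overcome bounded confounding is related to identification at infinity (Chamberlain 1986) and to design sensitivity (Rosenbaum 2010). Near-Gaussian behavior under a spectral bound on the Hessian is the theme of Chatterjee (2009). Our known-design statistic is a quadratic functional estimator of the kind used by Kong and Valiant (2018). Coupled perturbations of the design and the regression function were used for lower bounds by Robins et al. (2009).

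Section 2 describes the procedures, Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preambles

We observe $n$ independent copies of $(\mathbf x,y)$. Let $\gamma$ be the standard Gaussian measure, $\varphi$ the univariate normal density, and $q$ the density of $\mathbf x$ with respect to $\gamma$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm of a matrix or tensor, and $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm. Define

$$\mathcal F=\Big\{f\in C^2(\mathbb R^p):\ \sup_{\mathbf x}\|\nabla^2f(\mathbf x)\|_2\le1,\ \|f\|_\gamma^2\le p\Big\},\qquad \Delta_l(f)=\{\mathrm{Var}_\gamma(\partial_lf)\}^{1/2}.$$

The quantity $\Delta_l(f)$ vanishes exactly when the $l$th row of the Hessian vanishes. Hence $\mathcal L^*=\{l:\Delta_l(f^*)=0\}$, in agreement with He and Wang (2020). The Poincaré inequality gives $\Delta_l\le1$ on $\mathcal F$.

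Fix $\rho\in(0,1)$. A selected set $\widehat{\mathcal N}$ is *successful* if

$$\{l:\Delta_l(f^*)\ge\rho\}\subseteq\widehat{\mathcal N}\subseteq\mathcal N^*. \tag{1}$$

When every nonlinear variable has $\Delta_l(f^*)\ge\rho$, this is exact recovery.

Let $H_\alpha$ be the orthonormal Hermite polynomials. Write $g_{[j]}$ for the component of $g$ of degree $j$, and $g_{\le m}=\sum_{j\le m}g_{[j]}$. We use the identities

$$\sum_jj\|g_{[j]}\|_\gamma^2=E_\gamma|\nabla g|^2,\qquad \sum_jj(j-1)\|g_{[j]}\|_\gamma^2=E_\gamma\|\nabla^2g\|_F^2. \tag{2}$$

Put $k=\lfloor\rho^{-2}\rfloor$ and

$$\Psi_l=\big(\sqrt{\alpha_l+1}\,H_{\alpha+e_l}\big)_{1\le\alpha_1+\dots+\alpha_p\le k},\qquad \theta_l(f)=E_\gamma(f\Psi_l).$$

By integration by parts, $\theta_l(f)$ lists the Hermite coefficients of $\partial_lf$ of degrees $1,\dots,k$. For $f\in\mathcal F$ the function $\partial_lf$ is 1-Lipschitz, so by (2) its components of degree above $k$ have total squared norm at most $1/(k+1)$. Therefore

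$$\Delta_l(f)=0\ \Rightarrow\ \theta_l(f)=0,\qquad \Delta_l(f)\ge\rho\ \Rightarrow\ |\theta_l(f)|^2\ge\nu:=\rho^2-\frac1{k+1}>0. \tag{3}$$

### 2.2 Proposed formulation

**Procedure A (known design).** Let $\widehat\theta_l$ and $\widehat\theta_l'$ be the averages of $y_i\Psi_l(\mathbf x_i)/q(\mathbf x_i)$ over the two halves of the sample. Declare $l$ nonlinear if $\langle\widehat\theta_l,\widehat\theta_l'\rangle>\nu/2$.

**Procedure B (unknown design, independent errors).** To examine variable $l$, write $\mathbf x=(t,\mathbf z)$ with $t=x_l$. If $t$ acts linearly with slope $b$, the law of $(\mathbf z,y-bt)$ given $t$ varies with $t$ only by a bounded factor. The procedure searches for an exponential moment that violates this bound.

Let $\kappa$ be the bound on $q$ in Assumption 2 below. Constants $A$, $R$ and $c_0$ are fixed in the proof of Theorem 2. Set

$$\delta=\rho/16,\qquad \lambda=\frac{8\log(8\kappa^4)}{\rho\delta},\qquad m=\lceil Ap^{1/3}\rceil,\qquad \Lambda=\exp(2p^{1/3}).$$

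Let $\mathcal G$ be a maximal subset of $\mathcal F$ such that $\|(g-g')_{\le m}\|_\gamma>e^{-m}$ for distinct $g,g'\in\mathcal G$. Let $\omega$ be a Lipschitz probability density supported in $[\delta,2\delta]$.

The search runs over $g\in\mathcal G$, signs $\varsigma=\pm1$, slopes $b\in p^{-1}\mathbb Z$ with $|b|\le\sqrt p+1$, and locations $t_0\in\delta\mathbb Z$ with $|t_0|\le R+1$. For each choice, put $\omega_\pm(t)=\omega(\pm(t-t_0))/\varphi(t)$ and

$$
\begin{aligned}
W(\mathbf z)&=\min\big\{1,\ \big(\varsigma\{\partial_lg(t_0,\mathbf z)-b\}-\rho/4\big)_+\big\},\\
U&=W(\mathbf z)\min\big\{\Lambda,\ \exp\big(\varsigma\lambda\{y-b(t-t_0)-g(t_0,\mathbf z)\}\big)\big\},\\
S&=U\,\{\omega_+(t)-2\kappa^2\omega_-(t)\}.
\end{aligned}\tag{4}
$$

Declare $l$ linear if, for some $b$, the sample mean of $S$ is at most $c_0/2$ for all $(g,\varsigma,t_0)$.

**Procedure C (unknown design, general errors).** Let $\widehat f$ be the least squares fit among polynomials of degree at most $\lceil A'\sqrt p\rceil$, for a large constant $A'$. Declare $l$ nonlinear if $|\theta_l(\widehat f)|>\sqrt\nu/2$.

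### 2.3 Computing cost

For fixed $\rho$, Procedure A takes $O(np^{k+1})$ operations. Procedure C solves a linear system of size $\exp\{O(\sqrt p\log p)\}$. Procedure B enumerates $\mathcal G$, whose size may be doubly exponential in a power of $p$. Its purpose is to identify the statistical limit, and it is not a practical algorithm.

## 3 Asymptotic theory

The constants $\rho\in(0,1)$, $\kappa>1$ and $\sigma\ge0$ are known and remain fixed as $p\to\infty$.

**Assumption 1** The regression function $f^*$ belongs to $\mathcal F$.

**Assumption 2** The design density satisfies $\kappa^{-1}\le q\le\kappa$.

**Assumption 3** The error satisfies $E(\epsilon\mid\mathbf x)=0$ and $Ee^{u\epsilon}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.

Assumption 1 contains the Hessian bound of He and Wang (2020), with its constant scaled to one. It allows all $p$ variables to have effects of constant size and to interact at any order. Assumption 2 is a restrictive condition in high dimension; an analogous bound is used for additive models by Ferrere et al. (2026). It imposes no smoothness on $q$.

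For a given class of distributions, $n^*$ denotes the least $n$ at which some procedure satisfies (1) with probability at least $2/3$ throughout the class. All bounds below hold for sufficiently large $p$. The positive constants $c$ and $C$ depend only on $\rho,\kappa,\sigma$, and on $s$ where it appears.

**Theorem 1** *Suppose Assumptions 1–3 hold and $q$ is known. Then Procedure A gives*
$$n^*\le Cp^{1+k/2}\sqrt{\log p},\qquad k=\lfloor\rho^{-2}\rfloor .$$
*If $\rho^{-2}$ is not an integer, then $n^*\ge cp^{1+k/2}\sqrt{\log p}$, even when $q\equiv1$ and the errors are $N(0,\sigma^2)$ and independent of $\mathbf x$.*

Thus a known design makes the sample complexity polynomial, with an exponent that jumps at $\rho=1/\sqrt2,1/\sqrt3,\dots$. The lower bound concerns criterion (1): its least favorable functions also contain nonlinear variables weaker than $\rho$.

**Assumption 4** The error $\epsilon$ is independent of $\mathbf x$.

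The error distribution may be unknown, and the noiseless case is included.

**Theorem 2** *Suppose Assumptions 1–4 hold and $q$ is unknown.*

*(a) We have*
$$c\,p^{1/3}\log p\ \le\ \log n^*\ \le\ C\,p^{1/3}\log p,$$
*and Procedure B attains the upper bound. The lower bound remains valid on the subclass where the errors are $N(0,\sigma^2)$, every nonlinear variable has $\Delta_l(f^*)\ge\rho$, and $\log q$ has gradient and Hessian of norm at most one.*

*(b) Fix an integer $s\ge3$. Restrict this subclass further by requiring the derivatives of $f^*$ and $\log q$ of orders $3,\dots,s$ to have operator norm at most one. Then $\log n^*\ge c(p\log p)^{1/3}$.*

So no fixed amount of additional smoothness changes the exponent $1/3$. Compact support does not change it either. Conditioning the design on $|\mathbf x|\le2\sqrt p$ alters the law of the sample by at most $\kappa ne^{-cp}$ in total variation, which is negligible here. The lower bound in (b) therefore applies under Assumptions 1 and 2 of He and Wang (2020), with constants free of $p$.

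**Theorem 3** *(a) Suppose Assumptions 1–3 hold and $q$ is unknown. Procedure C gives $\log n^*\le C\sqrt p\log p$. There is a constant $\sigma_0(\rho,\kappa)$ such that $\log n^*\ge c\sqrt p\log p$ whenever $\sigma\ge\sigma_0$.*

*(b) Suppose $q\equiv1$ and the errors are $N(0,\sigma^2)$ and independent of $\mathbf x$. Any estimator with $\sup_{f^*\in\mathcal F}E\|\widehat f-f^*\|_\gamma^2\le1/10$ requires $\log n\ge c\sqrt p\log p$.*

Part (a) shows that Assumption 4 cannot be dropped from Theorem 2. Part (b) shows that the sample sizes in Theorems 1 and 2 are far too small for uniformly accurate estimation of $f^*$.

## 4 Summary

For near-Gaussian designs and effects of fixed size, a spectral bound on the Hessian allows the structure of a PLM to be discovered from $e^{o(p)}$ observations, without sparsity or additivity. The cost is polynomial when the design is known. It is $\exp\{\Theta(p^{1/3}\log p)\}$ when the design is unknown and the errors are independent and sub-Gaussian.

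We have not treated non-Gaussian reference measures, density ratios that grow with $p$, or effects with $\rho\to0$. We also do not know whether the exponent $1/3$ can be attained under Assumption 2 in time polynomial in $n$, or whether the logarithmic loss in Theorem 2(b) is necessary.

## Appendix: technical proofs

We use the standard Gaussian concentration, Poincaré, hypercontractive and Dudley inequalities without further comment. We also use the Maurey–Pisier inequality (Pisier 1986): for an integrable $C^1$ function $F$ of a standard Gaussian vector,

$$Ee^{F-EF}\le E\exp\big(\tfrac{\pi^2}{8}|\nabla F|^2\big). \tag{5}$$

By conditioning on finitely many coordinates, (5) extends to functionals of Brownian motion, with the Cameron–Martin gradient.

Lemma 1 is the basis of Procedure B. Lemmas 2 and 3 are used in the lower bounds.

**Lemma 1** *For all $\lambda,\eta>0$ there is $A$ such that the following holds for $m=\lceil Ap^{1/3}\rceil$ and all large $p$. Let $r\in C^2(\mathbb R^p)$ satisfy $\|\nabla^2r\|_2\le2$ and $\|r_{\le m}\|_\gamma\le e^{-m}$. Let $\mathbf x\sim\gamma$, and let $\epsilon$ satisfy Assumptions 3 and 4. Then there is a number $Z\ge1$ such that*

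$$\Big|E\big[w(\mathbf x)\min\{\Lambda',e^{\lambda(r(\mathbf x)+\epsilon)}\}\big]-Z\,Ew(\mathbf x)\Big|\le\eta Z$$

*whenever $w$ is 1-Lipschitz, $|w|\le1$, and $p^{1/3}\le\log\Lambda'\le2p^{1/3}$.*

**Proof** Let $B$ be a standard Brownian motion in $\mathbb R^p$. Put $r_t(\mathbf x)=Er(\mathbf x+B_{1-t})$ and $v_t=\nabla r_t$. Each $v_t$ is 2-Lipschitz. The chaos expansion gives

$$Er_t(B_t)^2=\sum_jt^j\|r_{[j]}\|_\gamma^2,\qquad E|v_t(B_t)|^2=\sum_jjt^{j-1}\|r_{[j]}\|_\gamma^2 .$$

Since $\|\nabla^2r\|_F^2\le4p$, it follows from (2) that

$$Er_t(B_t)^2\le e^{-2m}+4pt^m,\qquad E|v_t(B_t)|^2\le me^{-2m}+4pt^m/m. \tag{6}$$

Fix $\tau\in(0,1)$ with $8\lambda\tau\le1$, and let $I=[1-\tau,1]$. By Itô's formula,

$$M:=\int_Iv_t(B_t)\cdot dB_t=r(B_1)-r_{1-\tau}(B_{1-\tau}).$$

For a continuous path $Y$, define $D(Y)=\int_I|v_t(Y_t)|\,dt$ and $V(Y)=\int_I|v_t(Y_t)|^2\,dt$.

*Step 1: change of measure.* For $\mu\in\{\lambda,2\lambda\}$, let $X$ solve

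$$X_t=B_t+\mu\int_{I\cap[0,t]}v_u(X_u)\,du .$$

The drift has linear growth, so Girsanov's theorem applies (Karatzas and Shreve 1991, Corollary 3.5.16). It gives

$$E\big[w(B_1)e^{\mu M}\big]=E\big[w(X_1)e^{F_\mu}\big],\qquad F_\mu=\tfrac12\mu^2V(X). \tag{7}$$

Because $2\mu\tau\le1/2$, the map $B\mapsto X$ is 2-Lipschitz in the supremum norm. Moreover, $\|X-B\|_\infty\le\mu D(X)$ and $D(X)\le D(B)+2\tau\|X-B\|_\infty$. Hence

$$D(X)\le2D(B),\qquad \|X-B\|_\infty\le2\mu D(B). \tag{8}$$

*Step 2: $F_\mu$ is nearly constant.* By (6), for large $p$,

$$ED(B)\le\sqrt m\,e^{-m}+4\sqrt{p/m^3}\le5A^{-3/2}. \tag{9}$$

This bound is the source of the exponent $1/3$.

The functional $D$ is $2\tau$-Lipschitz in the supremum norm, and hence in the Cameron–Martin norm. The derivative of $V$ at $Y$ has norm at most $4D(Y)$. By (8), the gradient of $F_\mu$ with respect to $B$ therefore has norm at most $8\mu^2D(B)$. Now (5), (9) and the concentration of $D(B)$ give

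$$Ee^{2(F_\mu-EF_\mu)}\le E\exp\{32\pi^2\mu^4D(B)^2\}\le1+\eta_1 .$$

Here $\eta_1$ is as small as we wish for all sufficiently small $\tau$ and all sufficiently large $A$.

Jensen's inequality gives $Ee^{F_\mu-EF_\mu}\ge1$, so $E(e^{F_\mu-EF_\mu}-1)^2\le\eta_1$. Choose $\tau$ small, and then $A\ge5/\tau$ large. By (7)–(9),

$$\Big|e^{-EF_\mu}E\big[w(B_1)e^{\mu M}\big]-Ew(B_1)\Big|\le\sqrt{\eta_1}+10\mu A^{-3/2}\le\eta/2. \tag{10}$$

Set $Z=e^{EF_\lambda}Ee^{\lambda\epsilon}$, which is at least one.

*Step 3: truncation.* By (6) and (8),

$$EV(X)\le2EV(B)+8\tau E\|X-B\|_\infty^2\le8A^{-2}p^{1/3}+O(1).$$

Apply (10) with $w=1$ and $\mu=2\lambda$. For large $A$ and $p$, this gives $Ee^{2\lambda(M+\epsilon)}\le\exp(p^{1/3}/2)$. Consequently,

$$E\big(e^{\lambda(M+\epsilon)}-\Lambda'\big)_+\le\exp(p^{1/3}/2)/\Lambda'\to0 .$$

The function $u\mapsto\min\{\Lambda',e^{\lambda u}\}$ is $\lambda\Lambda'$-Lipschitz. By (6), replacing $M$ by $r(B_1)$ inside it changes the expectation by at most

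$$\lambda\exp(2p^{1/3})\big(e^{-m}+2\sqrt p\,e^{-\tau m/2}\big)\to0 .$$

Both errors tend to zero uniformly in $r$, $w$ and $\Lambda'$. Together with (10) for $\mu=\lambda$, this proves the lemma. □

For $1\le m\le\sqrt d$, define a Gaussian field on $\mathbb R^d\setminus\{0\}$ by

$$G(\mathbf z)=\big\langle\mathbf T,(\mathbf z/|\mathbf z|)^{\otimes m}\big\rangle,$$

where the tensor $\mathbf T$ has independent standard normal entries. We call $m$ its degree. Its covariance is $K_m(\mathbf z,\mathbf z')=\{\langle\mathbf z,\mathbf z'\rangle/(|\mathbf z||\mathbf z'|)\}^m$. For independent $\mathbf z,\mathbf z'\sim\gamma$,

$$\pi_m^2:=EK_m(\mathbf z,\mathbf z')^2=\frac{(2m-1)!!}{d(d+2)\cdots(d+2m-2)}\le(2m/d)^m. \tag{11}$$

**Lemma 2** *Fix $\eta>0$ and $s\ge2$. For large $d$ there is a random smooth function $\widetilde G$ on $\mathbb R^d$ with $|\widetilde G|\le|G|$ and $E\gamma(\widetilde G\ne G)\le e^{-cd}$. It can be chosen to satisfy either one of the following everywhere:*

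*(i) $|\nabla\widetilde G|\le(1+\eta)\sqrt m$ and $\|\nabla^2\widetilde G\|_2\le Cm/\sqrt d$;*

*(ii) $\|\nabla^j\widetilde G\|_2\le C\sqrt{d\log d}\,(m/d)^{j/2}$ for $1\le j\le s$.*

*The constants depend only on $\eta$ and $s$.*

**Proof** Near the diagonal, $K_m=\exp(m\log K_1)$. On the diagonal, $\log K_1$ and its first derivatives vanish. Its $i$th derivatives in unit directions are at most $C_i|\mathbf z|^{-i}$ there. The constant $C_i$ is free of $d$, since only the span of $\mathbf z$ and those directions is involved.

In Faà di Bruno's formula for a derivative of order $2j$, each nonzero term thus contains at most $j$ factors of $m$. So every $j$th derivative of $G$ in unit directions has standard deviation at most $C_j(\sqrt m/|\mathbf z|)^j$.

Put $\ell=\sqrt{d/m}$ and fix $|\mathbf z_0|\ge\sqrt d/2$. Consider the process $\nabla^jG(\mathbf z)[\mathbf v,\dots,\mathbf v]$ on $|\mathbf z-\mathbf z_0|\le\ell/4$, $|\mathbf v|=1$. Its increments have standard deviation at most $C_j\ell^{-j}(|\mathbf z-\mathbf z'|/\ell+|\mathbf v-\mathbf v'|)$. Dudley's inequality and Gaussian concentration give, for $u\ge0$,

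$$P\Big(\sup_{|\mathbf z-\mathbf z_0|\le\ell/4}\|\nabla^jG(\mathbf z)\|_2>C_j\ell^{-j}(\sqrt d+u)\Big)\le e^{-u^2/2}. \tag{12}$$

For (ii), cover the annulus $\sqrt d/2\le|\mathbf z|\le2\sqrt d$ by $(C\sqrt m)^d$ such balls. Apply (12) for $0\le j\le s$ with $u=C\sqrt{d\log d}$. All the resulting bounds hold outside an event of probability $e^{-d}$, on which we set $\widetilde G=0$. Otherwise, multiply $G$ by a fixed smooth cutoff in $|\mathbf z|/\sqrt d$ that is supported in $(1/2,2)$ and equals one on $[3/4,3/2]$. Leibniz's rule gives (ii).

For (i), fix a small $b>0$. Call $\mathbf z_0$ *good* if

$$|\mathbf z_0|\ge(1-b)\sqrt d,\qquad |G(\mathbf z_0)|\le b^2\sqrt d,\qquad |\nabla G(\mathbf z_0)|\le(1+3b)\sqrt m,$$

and $\|\nabla^2G\|_2\le2C_2\sqrt m/\ell$ within distance $\ell/4$ of $\mathbf z_0$. The vector $\nabla G(\mathbf z_0)$ is centered Gaussian with covariance at most $m|\mathbf z_0|^{-2}\mathbf I$. Together with (12), this shows that the points that are not good have expected $\gamma$-measure at most $e^{-cd}$. Within distance $b\ell$ of a good point, $|\nabla G|\le(1+Cb)\sqrt m$, with $C$ absolute.

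There is a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on the good set, is supported within distance $b\ell$ of it, and satisfies $\|\nabla^j\chi\|_2\le C(b\ell)^{-j}$ for $j=1,2$, with $C$ absolute. Indeed, the regularization of Lasry and Lions (1986) approximates any bounded 1-Lipschitz function, in any dimension, to within $1/10$ by a 1-Lipschitz function with $C$-Lipschitz gradient. Apply it, in units of $b\ell$, to the truncated distance from the good set. Then mollify slightly and compose with a scalar cutoff.

Let $\Theta$ be smooth and equal to the identity on $[-b^2\sqrt d,b^2\sqrt d]$, with

$$0\le\Theta'\le1,\qquad |\Theta|\le2b^2\sqrt d,\qquad |\Theta''|\le C/(b^2\sqrt d).$$

Set $\widetilde G=\chi\,\Theta(G)$. Since $\sqrt d/\ell=\sqrt m$, the product rule gives $|\nabla\widetilde G|\le(1+Cb)\sqrt m$ and $\|\nabla^2\widetilde G\|_2\le C_bm/\sqrt d$. Taking $b$ small proves (i). □

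**Lemma 3** *Let $J:\mathbb R^2\to[1/2,2]$ be 1-Lipschitz in its second argument, with $\int J(t,\xi)\varphi(\xi)\,d\xi=1$ for every $t$. Draw $\widetilde G$ as in Lemma 2. Given $\widetilde G$, draw $\mathbf x_i=(t_i,\mathbf z_i)$ independently from the $\gamma$-density proportional to $J(t,\widetilde G(\mathbf z))$, and set $\xi_i=\widetilde G(\mathbf z_i)$. If $n\le d^{m/10}$ and $d\to\infty$, the law of $(\mathbf x_i,\xi_i)_{i\le n}$ is within $o(1)$ in total variation of the $n$-fold product of $J(t,\xi)\varphi(\xi)\,d\xi\,\gamma(d\mathbf x)$.*

**Proof** Call the product law $P_*$. For a fixed field, replacing $\widetilde G$ by $G$ changes the law of one observation by at most $C\gamma(\widetilde G\ne G)$. The replacement therefore costs at most $Cne^{-cd}=o(1)$ overall, and we work with $G$. By (11), $n^2\pi_m\to0$.

The normalizer $Z=\int J(t,G(\mathbf z))\,d\gamma$ has mean one. The integral operator with kernel $K_m$ has norm at most $\pi_m$, so $Z$ is a $\sqrt{\pi_m}$-Lipschitz function of $\mathbf T$. By Gaussian concentration,

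$$E|Z^n-1|\le E\big[n|Z-1|e^{n|Z-1|}\big]\to0 .$$

We may thus omit the normalizer. This yields a measure $P'$ of total mass $1+o(1)$.

Let $\Sigma=(K_m(\mathbf z_i,\mathbf z_j))_{i,j\le n}$. Where $\Sigma$ is invertible,

$$\frac{dP'}{dP_*}=(\det\Sigma)^{-1/2}\exp\big\{-\tfrac12\boldsymbol\xi^{\mathrm T}(\Sigma^{-1}-\mathbf I)\boldsymbol\xi\big\}.$$

Under $P_*$ we have $|\boldsymbol\xi|^2=O_P(n)$ and $\|\Sigma-\mathbf I\|_F=O_P(n\pi_m)=o_P(1/n)$. Hence this ratio tends to one in $P_*$-probability. Finally, $\|P'-P_*\|_1=2E_*(1-dP'/dP_*)_++o(1)\to0$. □

**Proof of Theorem 1** *Upper bound.* Let $N\asymp p^k$ be the length of $\Psi_l$, so that $N\ge p$. The vector $\mathbf a=y\Psi_l(\mathbf x)/q(\mathbf x)$ has mean $\theta_l=\theta_l(f^*)$, and $|\theta_l|\le1$.

By (2), $E_\gamma|\nabla f^*|^2\le2p$. Since $|\nabla f^*|$ is 1-Lipschitz, its $L^8(\gamma)$ norm is $O(\sqrt p)$. The $L^8$ Poincaré inequality gives the same bound for $f^*$, and hence $Ey^8\le Cp^4$. Hypercontractivity and the Cauchy–Schwarz inequality now yield

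$$E\langle\mathbf u,\mathbf a-\theta_l\rangle^4\le Cp^2\quad\text{for every unit vector }\mathbf u. \tag{13}$$

In particular, $\mathrm{Cov}(\mathbf a)\preceq Cp\,\mathbf I$ and $E|\mathbf a-\theta_l|^4\le C(pN)^2$. Expanding the square gives

$$E|\widehat\theta_l-\theta_l|^2\le\frac{CpN}n,\qquad \mathrm{Var}\big(|\widehat\theta_l-\theta_l|^2\big)\le C\Big(\frac{pN}n\Big)^2\Big(\frac1n+\frac1N\Big).$$

For $n\ge p$, Chebyshev's inequality shows that $|\widehat\theta_l|\le1+C\sqrt{pN/n}$ for all $l$, with probability at least $0.9$.

For independent and identically distributed centered variables, the inequality of Fuk and Nagaev (1971) states that

$$P\Big(\Big|\sum_{i\le n}Y_i\Big|>u\Big)\le\frac{CnEY_1^4}{u^4}+2\exp\Big(-\frac{cu^2}{nEY_1^2}\Big).$$

Apply it, with (13), to both terms of

$$\langle\widehat\theta_l,\widehat\theta_l'\rangle-|\theta_l|^2=\langle\widehat\theta_l,\widehat\theta_l'-\theta_l\rangle+\langle\widehat\theta_l-\theta_l,\theta_l\rangle,$$

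conditioning on $\widehat\theta_l$ in the first. Outside a further event of probability $O(p/n+1/p)$,

$$\max_l\big|\langle\widehat\theta_l,\widehat\theta_l'\rangle-|\theta_l|^2\big|\le C\sqrt{\frac{p\log p}n}\Big(1+\sqrt{\frac{pN}n}\Big).$$

This is below $\nu/2$ when $n\ge C'p^{1+k/2}\sqrt{\log p}$. The upper bound follows from (3).

*Lower bound.* Choose $\rho<\rho'<k^{-1/2}$ and $\eta>0$ with $\rho'(1+\eta)\sqrt k<1$. Let $\mathbf z$ consist of the last $d=\lfloor p/2\rfloor$ variables. Take independent fields $G$ and $G'$ of degrees $k$ and $k+4$, modified as in Lemma 2(i). Put $a=\tau\sqrt p$ for a small constant $\tau$.

For $\mathbf w=(t,\xi,\xi')$, let $\zeta(\mathbf w)\in[0,1]$ be a fixed smooth function of $\log|\mathbf w|/\log p$. Choose it to equal one for $|\mathbf w|\le p^{1/16}$ and zero for $|\mathbf w|\ge p^{1/8}$. Then $\|\nabla^j\zeta\|_2\le C|\mathbf w|^{-j}/\log p$ for $j=1,2$. For $l\le p-d$, define

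$$F(\mathbf w)=\zeta(\mathbf w)\Big\{\rho't\xi+\big(\sqrt{a^2-\rho'^2t^2}-a\big)\xi'\Big\},\qquad f_l=a\widetilde G'+F(x_l,\widetilde G,\widetilde G').$$

Uniformly in $\mathbf w$, we have $|\nabla F|=O(p^{1/8})$ and $\nabla^2F=\zeta\rho'(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T})+o(1)$. Since $\nabla\widetilde G$ is orthogonal to $e_l$, the chain rule gives

$$\|\nabla^2f_l\|_2\le\rho'(1+\eta)\sqrt k+C\tau+o(1)\le1$$

for small $\tau$.

By (11), $\int G\,d\gamma\to0$ and $\|G\|_\gamma\to1$ in probability, and likewise for $G'$. Outside a set whose expected measure is smaller than any power of $p$, the cutoff equals one and neither field is modified. Hence $\|\partial_lf_l-\rho'G\|_\gamma=o_P(1)$ and $\|f_l\|_\gamma\le a(1+o_P(1))$. With probability tending to one, therefore, $f_l\in\mathcal F$ and $\Delta_l(f_l)\ge\rho$. The other variables among the first $p-d$ are linear, so a successful procedure identifies $l$.

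Let $n\le c'p^{1+k/2}\sqrt{\log p}$. With probability tending to one, all responses coincide with

$$y_i=\sqrt{a^2-\rho'^2x_{il}^2}\;G'(\mathbf z_i)+\rho'x_{il}G(\mathbf z_i)+\epsilon_i. \tag{14}$$

Let $\mathcal E$ be the event that all $|x_{il}|\le p^{1/16}$ and $(K_{k+4}(\mathbf z_i,\mathbf z_j))_{i,j}\succeq\mathbf I/2$. By (11), $P(\mathcal E)\to1$.

Given a design in $\mathcal E$, the vector (14) divided by $\sqrt{a^2+\sigma^2}$ has law $N(0,\mathbf I+\mathbf E_l)$. The matrix $\mathbf E_l$ has zero diagonal, satisfies $\mathbf I+\mathbf E_l\succeq\mathbf I/4$, and has off-diagonal entries bounded by

$$|K_{k+4}(\mathbf z_i,\mathbf z_j)|+a^{-2}|x_{il}x_{jl}K_k(\mathbf z_i,\mathbf z_j)| .$$

The Kullback–Leibler divergence from $N(0,\mathbf I)$ is thus at most $C\|\mathbf E_l\|_F^2$. By (11), its expectation on $\mathcal E$ is at most $Cn^2p^{-k-2}\le Cc'^2\log p$.

Apply Fano's inequality given the design, with $l$ uniform. The probability of identifying $l$ is at most $Cc'^2+o(1)$, which is below $1/2$ for small $c'$. □

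**Proof of Theorem 2** *Upper bound.* We bound the expectation of the statistic $S$ in (4). Note that $E_\gamma\omega_\pm(t)=1$.

Suppose first that $f^*=\beta t+h(\mathbf z)$. Then $|\beta|\le\sqrt p$, so some grid slope satisfies $|b-\beta|\le1/p$. Let $U_0$ be the value of $U$ obtained by setting $t=t_0$ while keeping $(\mathbf z,\epsilon)$ fixed. For large $p$, we have $U_0/\sqrt2\le U\le\sqrt2U_0$ on the supports of $\omega_\pm$. By Assumptions 2 and 4,

$$E(U\omega_+)\le\sqrt2\kappa\,E_\gamma U_0,\qquad E(U\omega_-)\ge\frac{E_\gamma U_0}{\sqrt2\kappa}.$$

Thus $ES\le0$ for this $b$ and every $(g,\varsigma,t_0)$.

Suppose next that $\Delta_l(f^*)\ge\rho$, and let $b$ be arbitrary. By maximality of $\mathcal G$, there is $g\in\mathcal G$ such that $r=f^*-g$ satisfies the hypotheses of Lemma 1. Since $\partial_lr$ is 2-Lipschitz, (2) gives $\|\partial_lr\|_\gamma^2\le me^{-2m}+4/m$. Hence $\|\partial_lg-b\|_\gamma\ge0.9\rho$ for large $p$.

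The function $\partial_lg$ is 1-Lipschitz, so the $L^4(\gamma)$ norm of $\partial_lg-b$ is at most $C+\|\partial_lg-b\|_\gamma$. The Paley–Zygmund inequality then gives

$$\gamma(|\partial_lg-b|\ge\rho/2)\ge c_1,$$

where $c_1>0$ depends only on $\rho$. Choose $R$ with $\gamma(|t|>R)\le c_1/2$. For some sign $\varsigma$ and some $|t^*|\le R$, the set of $\mathbf z$ with $\varsigma\{\partial_lg(t^*,\mathbf z)-b\}\ge\rho/2$ has measure at least $c_1/4$. Take a grid point $t_0$ within $\delta$ of $t^*$. Then $W\ge\rho/8$ on that set, and so

$$E_\gamma W\ge c_0:=c_1\rho/32 .$$

If $W(\mathbf z)>0$ and $|t-t_0|\le2\delta$, then $\varsigma\{\partial_lg(t,\mathbf z)-b\}\ge\rho/8$. Hence

$$\varsigma\{g(t,\mathbf z)-g(t_0,\mathbf z)-b(t-t_0)\}$$

is at least $\rho\delta/8$ where $W\omega_+>0$, and is negative where $W\omega_->0$. Write $Y=e^{\varsigma\lambda(r+\epsilon)}$ and recall that $e^{\lambda\rho\delta/8}=8\kappa^4$. We obtain

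$$ES\ge8\kappa^3E_\gamma\big[W\omega_+\min\{\Lambda/(8\kappa^4),Y\}\big]-2\kappa^3E_\gamma\big[W\omega_-\min\{\Lambda,Y\}\big].$$

The functions $W\omega_\pm$ have supremum and Lipschitz constant at most some $L=L(\rho)$. Fix $A$ by Lemma 1 with $\eta=c_0/(2L)$, and apply the lemma to $\varsigma r$, $\varsigma\epsilon$ and $w=W\omega_\pm/L$. Both expectations above then lie between $\frac12ZE_\gamma W$ and $\frac32ZE_\gamma W$. Consequently $ES\ge\kappa^3ZE_\gamma W\ge c_0$.

It remains to control the sampling error. Polynomials of degree at most $m$ form a space of dimension $N\le(p+1)^m$. A volume comparison gives $\log|\mathcal G|\le N\log(1+2\sqrt p\,e^m)$. So the total number of statistics, over all $l$, has logarithm at most $CmN$. Each satisfies $|S|\le C\Lambda$.

By Hoeffding's inequality, if $n\ge C\Lambda^2mN$, all sample means are within $c_0/3$ of their expectations with probability at least $0.9$. On this event (1) holds. Finally, $\log(C\Lambda^2mN)=O(p^{1/3}\log p)$.

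*Lower bounds.* Write $\mathbf x=(t,\mathbf z)$ with $t=x_1$ and $d=p-1$, and fix $\rho'\in(\rho,1)$. For part (a), take $s=2$.

Choose $\psi_0\in C_c^\infty(\mathbb R)$ with $\psi_0(t)=t^2/2$ near zero and $|\psi_0''|\le1$. For a large constant $R'$, the function $\psi(t)=\rho'R'^2\psi_0(t/R')$ satisfies

$$|\psi''|\le\rho',\qquad \mathrm{Var}_\gamma(\psi')>\rho^2,\qquad |\psi^{(j)}|\le1/2\quad(3\le j\le s).$$

Let $v\in C_c^\infty(-2,2)$ take values in $[0,1]$ and equal one on $[-1,1]$.

We choose a small constant $b$, and then a small constant $\tau$ depending on $b$.

- For (a), use Lemma 2(i) with $\eta=1$, $m=\lfloor\tau p^{1/3}\rfloor$ and $a=p^{1/6}$.
- For (b), use Lemma 2(ii) with $m=\lfloor\tau p^{1/3}(\log p)^{-2/3}\rfloor$ and $a=(p\log p)^{1/6}$.

In both cases,

$$|\nabla\widetilde G|/a\le C\sqrt\tau,\qquad a\|\nabla^j\widetilde G\|_2\le C\tau\quad(2\le j\le s). \tag{15}$$

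Define

$$T_t(\xi)=\xi+\frac{\psi(t)}a\,v\Big(\frac\xi{ba}\Big),\qquad J(t,\xi)=\frac{\varphi(T_t(\xi))\,T_t'(\xi)}{\varphi(\xi)} .$$

For large $p$, the map $T_t$ is an increasing diffeomorphism of $\mathbb R$. Thus $J(t,\cdot)\varphi$ is a probability density, and under it $T_t(\xi)$ is standard normal.

Put $Q(\mathbf z)=\rho'(|\mathbf z|^2-d)/2$. The two priors, both with $N(0,\sigma^2)$ errors, are

$$f_0=Q+a\widetilde G,\quad q_0=1;\qquad\qquad f_1=Q+aT_t(\widetilde G),\quad q_1\propto J(t,\widetilde G).$$

We first check the conditions on the regression functions. With $u=\widetilde G/(ba)$, we have $f_1=f_0+\psi(t)v(u)$. By (15), for $i=0,1$,

$$\big\|\nabla^2f_i-\mathrm{diag}\{i\psi''(t)v(u),\rho',\dots,\rho'\}\big\|_2\le C_b\sqrt\tau+o(1).$$

For small $\tau$, the Hessians therefore have norm at most one. In (b), the derivatives of orders $3,\dots,s$ have norm at most $1/2+C_b\sqrt\tau+o(1)\le1$.

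For $j\ge2$, integration by parts gives $\Delta_j(f_i)\ge E_\gamma\partial_j^2f_i\ge\rho$. Since $E\gamma(|u|>1)\to0$, we have $\Delta_1(f_1)\ge\rho$ with probability tending to one, whereas $\Delta_1(f_0)=0$. Also $\|f_i\|_\gamma\le\sqrt{p/2}+O_P(a)$, so $f_i\in\mathcal F$ with probability tending to one.

For the design, we have

$$\log J=-b\,\psi(t)\,u\,v(u)-\frac{\psi(t)^2v(u)^2}{2a^2}+\log\Big(1+\frac{\psi(t)v'(u)}{ba^2}\Big).$$

This function of $(t,u)$ and its derivatives up to order $s$ are bounded by $Cb+o(1)$. For small $b$ and $\tau$, it follows from (15) that $q_1$ satisfies Assumption 2 and the stated derivative bounds. The function $J$ also satisfies the conditions of Lemma 3.

Let $n\le d^{m/10}$, and apply Lemma 3 to each prior, with $J\equiv1$ for the first. Under either prior, the sample is within $o(1)$ in total variation of independent copies of

$$\mathbf x\sim\gamma,\qquad y=Q(\mathbf z)+a\xi^\circ+\epsilon,$$

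where $\xi^\circ$ is standard normal and independent of $(\mathbf x,\epsilon)$. The two mixtures are therefore asymptotically indistinguishable. A successful procedure must exclude variable 1 under the first prior and include it under the second. Hence $n^*>d^{m/10}$, which gives both lower bounds. □

**Proof of Theorem 3** *Upper bound in (a).* Let $m=\lceil A'\sqrt p\rceil$, and let $f^\circ$ be the $L^2(q\gamma)$ projection of $f^*$ onto the polynomials of degree at most $m$. By (2) and Assumption 2,

$$\|f^*-f^\circ\|_\gamma\le\kappa\|f^*-f^*_{\le m}\|_\gamma\le\kappa/A'.$$

The Hermite basis of this space has $N\le(p+1)^m$ elements, and its population Gram matrix has eigenvalues in $[\kappa^{-1},\kappa]$. Hypercontractivity gives $E(H_\alpha H_{\alpha'})^2\le\kappa9^m$ and $E(yH_\alpha)^2\le Cp3^m$.

Take $n\ge p^2N^29^m$. The empirical Gram matrix then has error $O_P(1/p)$, and the right side of the normal equations has error $O_P(p^{-1/2})$. Since $\|f^\circ\|_\gamma=O(\sqrt p)$, it follows that $\|\widehat f-f^\circ\|_\gamma=o_P(1)$, uniformly over the class. For every $l$,

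$$|\theta_l(\widehat f)-\theta_l(f^*)|\le\sqrt{k+1}\,\|\widehat f-f^*\|_\gamma .$$

For large $A'$, the claim follows from (3).

*Lower bound in (a).* Keep $d$, $\psi$ and $Q$ from the preceding proof. Choose a large constant $a$, and use Lemma 2(i) with $m=\lfloor\tau\sqrt d\rfloor$, where $\tau$ is small depending on $a$. Let $\chi$ be smooth, odd and supported in $[-1,1]$, with $\int\xi\chi(\xi)\varphi(\xi)\,d\xi=1$. For $i=0,1$, set

$$f_i=Q+a\widetilde G+i\psi(t),\qquad J_i(t,\xi)=1-i\psi(t)\chi(\xi)/a,\qquad q_i\propto J_i(t,\widetilde G).$$

As before, $f_i\in\mathcal F$ with probability tending to one, $\Delta_1(f_0)=0$ and $\Delta_1(f_1)>\rho$. For large $a$, the density $q_i$ satisfies Assumption 2 and Lemma 3 applies.

Write $\xi=\widetilde G(\mathbf z)$, and generate $y-Q(\mathbf z)$ by tossing a fair coin.

- On heads, it equals $2a\xi1\{|\xi|>1\}$.
- On tails, it takes the values $\pm2(a+\sup|\psi|)$, with mean $2a\xi1\{|\xi|\le1\}+2i\psi(t)$.

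Then $E(y\mid\mathbf x)=f_i(\mathbf x)$ and $|\epsilon|\le C(1+|G|)$. By Markov's inequality, $\int e^{G^2/4}d\gamma\le10\sqrt2$ with prior probability at least $0.9$. On this event, Assumption 3 holds with a constant $\sigma_0(\rho,\kappa)$.

Consider the product laws of Lemma 3. Given $\mathbf x$, the outcome on heads has the same distribution for $i=0$ and $i=1$. The outcome on tails has mean $2\{-i\psi(t)+i\psi(t)\}=0$, so its two-point distribution is also the same.

The two mixtures are therefore within $o(1)$ in total variation when $n\le d^{m/10}$. A procedure with success probability $2/3$ would force their distance to be at least $2(0.9)(2/3)-1-o(1)=0.2-o(1)$. Hence $n^*>d^{m/10}$.

*Part (b).* Take $f^*=\widetilde G$ with $m=\lfloor\tau\sqrt d\rfloor$ and $\tau$ small. This function belongs to $\mathcal F$ with probability tending to one. Suppose $n+1\le d^{m/10}$, and apply Lemma 3 with $J\equiv1$ to the sample and one fresh point $\mathbf x_0$.

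Up to $o(1)$ in total variation, $f^*(\mathbf x_0)$ is standard normal and independent of $\widehat f(\mathbf x_0)$. Thus $P(|\widehat f(\mathbf x_0)-f^*(\mathbf x_0)|\ge1/2)\ge0.6-o(1)$. The assumed risk bound and Markov's inequality make this probability at most $0.4+o(1)$, a contradiction. □
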